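# A Single Valley for the Dido, Saint-Venant and Faber–Krahn Functionals in Each Isotopy Class of Smooth Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global landscapes of three shape functionals on the space of bounded, connected, smooth domains of prescribed volume in $\mathbb R^n$, $n\ge2$: the perimeter, the reciprocal of the torsional rigidity, and the first Dirichlet eigenvalue. For each of them, we prove that the strict sublevel sets are connected within every isotopy class. Moreover, any two isotopic domains at which the functional takes different values can be joined by a volume-preserving isotopy along which it is strictly monotone. In particular, every smoothly embedded two-sphere in $\mathbb R^3$ can be made round through embedded spheres of constant enclosed volume and strictly decreasing area. The proof averages second variations over Möbius transformations and does not use regularity theory for limiting shapes.

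## 1 Introduction

Dido's problem asks for the shape that encloses the most volume with a given perimeter. Its solution is the ball. At fixed volume, the ball also maximizes the torsional rigidity (Saint-Venant's inequality) and minimizes the first Dirichlet eigenvalue (the Faber–Krahn inequality) [12, 21]. By the theorems of Aleksandrov [2] and Serrin [22], it is the only smooth connected critical shape in all three problems.

Yachimura, Okamoto and Cavallina [24] proposed to look at the whole landscape of a shape functional, as one does for loss functions in machine learning. They projected a sample of planar shapes to two dimensions by Sinkhorn multidimensional scaling. For Dido's problem they found a single hill, which they related to Aleksandrov's theorem. It is natural to ask whether this picture is true of the full, infinite-dimensional shape space. For loss functions, the corresponding property is the connectedness of sublevel sets [10].

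Uniqueness of the critical point does not answer this question, because shape spaces are not compact. As a shape is improved, two parts of its boundary may press against each other, a slit may close, or a part may drift to infinity. A shape could therefore be locked, in the sense that every route to a much better shape first passes through a worse one. In high dimensions, disconnected sublevel sets do occur for a functional that measures the thickness of an embedded sphere [19].

Monotone deformations are known under additional assumptions. For the perimeter, curvature flows provide them for convex domains [15] and for star-shaped domains [11]. Simple planar curves can be convexified by expansive motions [8, 20]. For general embedded surfaces, however, the volume-preserving mean curvature flow can create self-intersections [17]. For the torsional rigidity and the first eigenvalue, monotonicity along particular flows is studied in [14]. Continuous Steiner symmetrization [5] applies to general domains, but it can change their topology, and the functionals can jump along it. Buttazzo [6] raised the question of finding continuous monotone paths from a general domain to the ball.

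In this paper, we prove that no smooth connected shape is locked. In every dimension $n\ge2$, each of the three functionals has exactly one valley in each isotopy class, at every level above that of the ball (Theorem 3.2). We then show that any shape can be deformed monotonically into any better shape of the same isotopy class (Theorem 3.3). No convexity or star-shapedness is assumed, and the topology is arbitrary. The deformation depends on the functional.

The proof starts from a minimizing sequence in a hypothetical valley. Its limit may have multiple sheets, slits, or an energy defect, so we only use variations induced by deformations of the ambient space. We average the second variation over conformal deformations. This idea goes back to Lawson and Simons [16], and Möbius fields were used for bubble clusters by Milman and Neeman [18]; see [4] for the classical stability theorem for smooth hypersurfaces. We choose the center as in Weinberger's argument [23], and for the eigenvalue we compare with a ball of the same eigenvalue, as in [3, 7]. These arguments show that the limit is round. A radial projection of Federer–Fleming type [9] then removes the microscopic structure by an isotopy of arbitrarily small cost.

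Section 2 collects the preliminaries, and Section 3 states the main results. Theorem 3.2 is proved in Section 4 and Theorem 3.3 in Section 5.

## 2 Preliminaries

We write $x=r\omega$ with $r=|x|$ and $\omega\in\mathbb S^{n-1}$. The ball of radius $R$ about the origin is $B_R$, and $B=B_1$. The outer normal is $\nu$.

### 2.1 Shapes and shape functionals

A *shape* is a nonempty, bounded, connected open set $\Omega\subset\mathbb R^n$ with $C^\infty$ boundary. A *path* is a family of shapes whose boundaries are the images of smooth embeddings of a fixed closed manifold, depending continuously on time in the $C^\infty$ topology. Two shapes are *isotopic* if a path joins them. By the isotopy extension theorem [13], this is equivalent to ambient isotopy.

The *outer boundary* of $\Omega$ is the boundary of the unbounded component of $\mathbb R^n\setminus\overline\Omega$. It is connected, by the Jordan–Brouwer theorem and the connectedness of $\Omega$.

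Let $P$ denote the perimeter. For $q\in\{1,2\}$, set
$$\Lambda_q(\Omega)=\min\Big\{\int|\nabla u|^2:\ u\in H^1_0(\Omega),\ \int|u|^q=1\Big\},\qquad \alpha=\frac2n+\frac2q-1 .$$
Thus $1/\Lambda_1$ is the torsional rigidity and $\Lambda_2$ is the first Dirichlet eigenvalue. We consider
$$J_0(\Omega)=\frac{P(\Omega)}{P(B)}\Big(\frac{|B|}{|\Omega|}\Big)^{\frac{n-1}{n}},\qquad J_q(\Omega)=\frac{\Lambda_q(\Omega)|\Omega|^\alpha}{\Lambda_q(B)|B|^\alpha}\quad(q=1,2).$$
These functionals are invariant under similarities and continuous along paths. They are at least $1$, with equality only for balls.

The nonnegative minimizer $u$ for $\Lambda_q(\Omega)$ is unique and solves $-\Delta u=\Lambda_qu^{q-1}$ in $\Omega$, where $u^0=1$. It is bounded in terms of $n$, $|\Omega|$ and $\Lambda_q$. Its extension by zero satisfies $-\Delta u\le\Lambda_qu^{q-1}$ in $\mathbb R^n$. The derivative of $\Lambda_q$ along a Lipschitz vector field $X$ is (see [12])
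$$\int\Big(|\nabla u|^2-\frac2q\Lambda_qu^q\Big)\operatorname{div}X-2\int DX\,\nabla u\cdot\nabla u.\tag{2.1}$$

### 2.2 Three families of deformations

The *flattening maps* are
$$F_s(r\omega)=r^s\omega,\qquad 0<s\le1.$$

For $|a|<1$, let $\psi_a$ be the standard Möbius transformation of $\mathbb S^{n-1}$ with conformal factor $p_a(\omega)=(1-|a|^2)/|\omega-a|^2$, so that $\psi_0=\mathrm{id}$. The *conical Möbius maps* are $\Psi_a(r\omega)=r\psi_a(\omega)$. Since $\log p_a=2a\cdot\omega-2|a|^2+2(a\cdot\omega)^2+O(|a|^3)$, every smooth function $k$ satisfies, at $a=0$,
$$\nabla_a\,k(\log p_a)=2k'(0)\,\omega,\qquad \Delta_a\,k(\log p_a)=4\big(k''(0)-(n-1)k'(0)\big).\tag{2.2}$$
In particular, the Jacobian $p_a^{n-1}$ of $\Psi_a$ has zero Laplacian at $a=0$. The maps $F_s$ and $\Psi_a$ are homeomorphisms of $\mathbb R^n$ and diffeomorphisms away from the origin. They therefore generate paths of shapes whenever $0\notin\partial\Omega$.

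Finally, the *Möbius maps*
$$\Phi_a(x)=\frac{x-r^2a}{w_a(x)},\qquad w_a(x)=1-2a\cdot x+|a|^2r^2,$$
have conformal factor $1/w_a$. For every $\kappa\in\mathbb R$ we have, at $a=0$,
$$\nabla_aw_a^{-\kappa}=2\kappa x,\qquad \Delta_aw_a^{-\kappa}=2\kappa(2\kappa+2-n)r^2.\tag{2.3}$$

### 2.3 Two classical results

**Lemma 2.1 (Critical shapes [2, 22]).** *Let $J\in\{J_0,J_1,J_2\}$. If a shape $\Omega$ is not a ball, then $J$ has nonzero derivative at $\Omega$ along some smooth compactly supported vector field.*

For a compact set $K$, let $\operatorname{cap}K$ be the infimum of $\|w\|^2_{H^1(\mathbb R^n)}$ over functions with $w\ge1$ near $K$. This capacity is subadditive.

**Lemma 2.2 (Capacity under Lipschitz maps [1, Section 5.2]).** *If $f:K\to\mathbb R^n$ is $L$-Lipschitz, then $\operatorname{cap}f(K)\le C(n,L)\operatorname{cap}K$.*

## 3 Valleys of shape functionals

**Definition 3.1 (Valley).** A *valley* of $J$ at level $c$ is a path component of the set of shapes with $J<c$.

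**Theorem 3.2 (Single valley).** *Let $n\ge2$, $J\in\{J_0,J_1,J_2\}$ and $c>1$. Every isotopy class of shapes in $\mathbb R^n$ contains exactly one valley of $J$ at level $c$.*

**Theorem 3.3 (Monotone deformation).** *Let $n\ge2$ and $J\in\{J_0,J_1,J_2\}$. Let $\Omega$ and $\Omega'$ be isotopic shapes of equal volume with $J(\Omega')<J(\Omega)$. Then there is a path from $\Omega$ to $\Omega'$ along which the volume is constant and $J$ is strictly decreasing.*

**Remark 3.4.** A shape whose closure is diffeomorphic to a closed ball is isotopic to a ball [13]. By the theorems of Schoenflies and Alexander, this includes the inside of every smooth Jordan curve in $\mathbb R^2$ and of every smoothly embedded two-sphere in $\mathbb R^3$.

**Remark 3.5.** Connectedness of the shapes cannot be dropped. Consider a ball and a spherical shell lying side by side. The value of $J_0$ can be made close to $1$ with either component carrying almost all the volume. On any path between these two configurations, the components have equal volumes at some time, and then $J_0\ge2^{1/n}$.

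The proof uses the minimality of a sequence in a valley through the following observation.

**Lemma 3.6 (Almost minimality).** *Let $\mathcal U$ be a valley of $J$, and let $\Omega_j\in\mathcal U$ satisfy $J(\Omega_j)\to b:=\inf_{\mathcal U}J$. Let $\Omega_{j,a}$ be continuous families of shapes with $\Omega_{j,0}=\Omega_j$, for $a$ in a fixed Euclidean ball about $0$. Suppose that $J(\Omega_{j,a})\le f_j(a)$, with equality at $a=0$, and that the $f_j$ are bounded in $C^3$. Then $\nabla f_j(0)\to0$ and $\liminf_j\Delta f_j(0)\ge0$.*

*Proof.* Since $b$ is below the level $c$ of the valley, $f_j<c$ on a fixed smaller ball for large $j$. On this ball $\Omega_{j,a}\in\mathcal U$, and hence $f_j\ge b$. Every $C^2$ limit of a subsequence of the $f_j$ therefore has a local minimum at $0$. ∎

## 4 Proof of the single valley theorem

Throughout this section, $c>1$ is fixed. Note that every valley is invariant under translations, rotations and dilations.

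### 4.1 The perimeter (Dido's problem)

Fix $\eta>0$ so small that every shape with $P(\Omega)\le P(B)+2^n\eta$ and $|\Omega|\ge|B|-2^n\eta$ has $J_0<c$. We call $\Omega$ *nearly round* if there is a compact set $Z\subset\{|x|\le2,\ x_n\le1/2\}$ such that
$$\Omega\setminus Z=B\setminus Z,\qquad |Z|<\eta,\qquad \mathcal H^{n-1}(\partial\Omega\cap Z)<\eta .$$

**Lemma 4.1.** *Every isotopy class contains a valley of $J_0$ at level $c$ which contains all nearly round shapes of that class.*

*Proof.* Let $\iota_z$ be the map $x\mapsto(x-z)/|x-z|^2$ followed by the reflection in $\{x_n=0\}$. As $t\to\infty$, the maps $t^2(\iota_{te_n}-\iota_{te_n}(0))$ converge smoothly on compact sets to the identity. Hence $\iota_z\Omega$ is isotopic to $\Omega$ for every $z$ in the unbounded component of $\mathbb R^n\setminus\overline\Omega$.

For $p$ on the outer boundary and small $\delta>0$, set $\Omega^{p,\delta}=\iota_{p+\delta\nu(p)}\Omega$. As $\delta\to0$, the sets $(\Omega-p)/\delta$ converge locally smoothly to a half-space, whose image under $\iota_{\nu(p)}$ is a ball. The area and volume Jacobians of this inversion decay like $|x|^{-2(n-1)}$ and $|x|^{-2n}$, while the boundary area in a ball of radius $R$ is $O(R^{n-1})$. Therefore $J_0(\Omega^{p,\delta})\to1$, uniformly in $p$ and uniformly along any compact path of shapes.

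Since the outer boundary is connected, the shapes $\Omega^{p,\delta}$ with $\delta$ small all lie in one valley. By uniformity, this valley depends only on the isotopy class of $\Omega$.

Now let $\Omega$ be nearly round. For $t>1$, the map $(t^2-1)\iota_{te_n}$ sends $B$ to a unit ball. Its conformal factor on $Z$ is at most $(t^2-1)/(t-\frac12)^2\le2$. Thus $J_0(\iota_{te_n}\Omega)<c$ for all $t>1$. Up to similarities, this family joins $\Omega$ to $\Omega^{e_n,\delta}$ for every $\delta>0$. ∎

It remains to show that every valley $\mathcal U$ of $J_0$ contains a nearly round shape.

**The case $n=2$.** We use the classical level curves of the exterior conformal map [21]. Let $\Omega\in\mathcal U$. After a similarity, the exterior of its outer boundary is the conformal image of $\{|\zeta|>1\}$ under a map $f(\zeta)=\zeta+\sum_{k\ge1}b_k\zeta^{-k}$, which extends to a smooth embedding of $\{|\zeta|\ge1\}$.

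Put $f_s(\zeta)=sf(\zeta/s)$ and $f_0=\mathrm{id}$. The length of $f_s(\partial B)$ is nondecreasing in $s$, since $|f'(1/\zeta)|$ is subharmonic in the disc. The enclosed area $\pi(1-\sum k|b_k|^2s^{2k+2})$ is nonincreasing in $s$. Take the shape bounded by $f_s(\partial B)$ whose holes are those of $\Omega$ scaled by $s$. Then $J_0$ does not increase as $s$ decreases from $1$. At a small value of $s$, freeze the holes and let the outer curve continue to $s=0$. The resulting shape is nearly round.

**The case $n\ge3$.** Let $b=\inf_{\mathcal U}J_0$, and take a minimizing sequence $\Omega_j\in\mathcal U$ with $|\Omega_j|=|B|$. Put the origin near a minimum point of $z\mapsto\int_{\Omega_j}|x-z|\,dx$, so that
$$0\notin\partial\Omega_j,\qquad \int_{\Omega_j}\omega\,dx\to0 .$$

*Step 1: the normals become radial.* Put $\beta=1-(\nu\cdot\omega)^2$. Then
$$|\Psi_a\Omega_j|=\int_{\Omega_j}p_a^{n-1},\qquad P(\Psi_a\Omega_j)=\int_{\partial\Omega_j}p_a^{n-2}\sqrt{(1-\beta)p_a^2+\beta}.$$
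At $a=0$, the volume has zero Laplacian and its gradient tends to zero. Write the perimeter integrand as $k(\log p_a)$. We have $k'(0)=n-1-\beta$ and $k''(0)=k'(0)^2+2\beta(1-\beta)$, so (2.2) gives
$$\Delta_aP(\Psi_a\Omega_j)\big|_{a=0}=-4\int_{\partial\Omega_j}\beta\,(n-3+\beta).$$
By Lemma 3.6, $\int_{\partial\Omega_j}\beta^2\to0$. Hölder's inequality and the coarea formula yield
$$\int_0^\infty\mathcal H^{n-2}(\partial\Omega_j\cap\partial B_r)\,dr=\int_{\partial\Omega_j}\sqrt\beta\to0.\tag{4.1}$$

*Step 2: the area concentrates on one sphere.* Radial projection shows that each slice $\Omega_j\cap\partial B_r$ has area at most $P(\Omega_j)\le C$. For $r$ larger than a fixed $R_0$, the slice occupies less than half of the sphere. The isoperimetric inequality on the sphere then bounds its area by $C\mathcal H^{n-2}(\partial\Omega_j\cap\partial B_r)$. Hence $|\Omega_j\setminus B_{R_0}|\to0$.

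By compactness in $BV$, a subsequence converges in $L^1$ to a set $E$ with $|E|=|B|$. By (4.1), the derivatives of $1_E$ along rotation fields vanish, so $1_E=1_E(r)$.

Let $\mu$ be a subsequential weak limit, on $[0,\infty]$, of the laws of $|x|$ under normalized area on $\partial\Omega_j$. Consider $X=\xi(r)x$, where $\xi$ is smooth and is constant near $0$ and near $\infty$. Its tangential divergence is $(n-1)\xi+r\xi'\beta$. The first-order condition of Lemma 3.6 gives
$$\int\xi\,d\mu=\int_0^\infty1_E(r)\,(r^n\xi)'\,dr .$$
Since $\mu\ge0$, the function $1_E(r)$ is nonincreasing. Therefore $E=B$, and the same identity gives $\mu=\delta_1$.

*Step 3: flattening.* Choose $\varepsilon_j\to0$ so slowly that both $|B\setminus\Omega_j|$ and the area of $T_j=\{x\in\partial\Omega_j:\ ||x|-1|\ge\varepsilon_j\}$ are $o(\varepsilon_j^n)$. The mean over $z\in B_{\varepsilon_j}$ of $\int_{T_j}|x-z|^{1-n}$ is at most $C\varepsilon_j^{1-n}\mathcal H^{n-1}(T_j)$. We can therefore choose $z_j\in\Omega_j\cap B_{\varepsilon_j}$ at which this integral tends to zero.

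Move $z_j$ to the origin. Then
$$\int_{\partial\Omega_j}\max\{1,r^{1-n}\}\to bP(B),\tag{4.2}$$
and the segment $[0,1-2\varepsilon_j)\,\omega$ lies in $\Omega_j$ for all $\omega$ outside a set of measure $o(1)$. Since $\|DF_s\|\le\max\{1,1/r\}$, we obtain, uniformly in $s\in(0,1]$,
$$P(F_s\Omega_j)\le bP(B)+o(1),\qquad |F_s\Omega_j|\ge|B|-o(1).$$
Fix a large $j$ and write $\Omega=\Omega_j$. Then $F_s\Omega\in\mathcal U$ for all $s$.

For a shape $A$ containing the origin, let $N_A(\omega)$ be the number of points of $\partial A$ on the ray $\mathbb R_+\omega$, and let $\overline N(A)$ be its mean. As $s\to0$, we have $|F_sA|\to|B|$ and
$$P(F_sA)=\int_{\partial A}r^{(s-1)(n-1)}\sqrt{1-\beta+s^2\beta}\ \to\ \int_{\partial A}r^{1-n}|\nu\cdot\omega|=\overline N(A)P(B).$$
Thus $J_0(F_sA)\to\overline N(A)$, uniformly along compact paths. By (4.2), we may assume that $\overline N(\Omega)<c$. Consequently:

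$(*)$ If $A$ is joined to $\Omega$ by a path of shapes containing $0$ with $\overline N<c$, then $F_sA\in\mathcal U$ for all small $s$.

*Step 4: isolating the outer sheet.* The regular values of the radial projection $\partial\Omega\to\mathbb S^{n-1}$ form an open set of full measure. Let $k$ be the minimum of $N_\Omega$ on this set. After a rotation, $\partial\Omega$ consists of $k$ smooth radial graphs $g_1<\dots<g_k$ over a closed cap $U$ centered at $e_n$.

Extend $g_k$ to a positive smooth function on the sphere and apply the maps $r\omega\mapsto g_k(\omega)^{-t}r\omega$, $0\le t\le1$. They do not change $N_\Omega$, so $(*)$ remains valid and we may assume $g_k=1$. There is then $r_0<1$ such that, in the cone over $U$, the set $\Omega\cap\{r>r_0\}$ equals $\{r_0<r<1\}$.

Let $L$ be Lambert's volume-preserving chart from $\mathbb S^{n-1}\setminus\{e_n\}$ onto a ball in $\mathbb R^{n-1}$, with $L(-e_n)=0$. By cutting off the generating vector field inside $U$, we obtain an isotopy $\theta_\tau$, $0<\tau\le1$, of the sphere with $\theta_1=\mathrm{id}$ and $\theta_\tau=L^{-1}(\tau L)$ outside $U$. Let $A$ be the image of $\Omega$ under $r\omega\mapsto r\theta_\tau(\omega)$. Then
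$$\overline N(A)=k+\tau^{n-1}(\overline N(\Omega)-k)\le\overline N(\Omega),$$
so $(*)$ applies to $A$. Let $\Gamma$ be the closed cone over $\theta_\tau(\mathbb S^{n-1}\setminus U)$. It has aperture $O(\tau)$ about $-e_n$. Since $\|D\theta_\tau\|\le C\tau$ outside $U$,
$$\mathcal H^{n-1}(\partial A\cap\Gamma)\le C\tau^{n-2}.$$

Fix a smooth nonincreasing function $\zeta$ with $\zeta=1$ on $[0,r_0]$ and $\zeta=0$ on $[1,\infty)$. For $0\le t<1$, let $A_t$ be the image of $A$ under
$$r\omega\mapsto(1-t\zeta(r))\,r^s\omega .$$
On $\{r\le r_0\}$ this map is $(1-t)F_s$. On $\{r\ge r_0\}$ its derivative is bounded independently of $s$ and $t$. It fixes $(\partial A\setminus\Gamma)\cap\{r>r_0\}$, which lies on the unit sphere. Hence
$$P(A_t)\le P(F_sA)+C\tau^{n-2}.$$
Choose $r_-\in(0,r_0)$ with $B_{r_-}\subset\Omega$. Outside $\Gamma$, the set $B\setminus A_t$ lies in the shell $(1-t)r_-^s\le r\le(1-t)r_0^s$. Hence $|A_t|\ge|B|-Cs-C\tau^{n-1}$.

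Choosing first $\tau$ and then $s$ small, we obtain $A_0=F_sA\in\mathcal U$ and $J_0(A_t)<c$ for all $t$. Moreover, $A_t$ agrees with $B$ outside $Z=\overline B_{1-t}\cup(\Gamma\cap\overline B_2)$, and
$$\mathcal H^{n-1}(\partial A_t\cap Z)\le(1-t)^{n-1}P(F_sA)+C\tau^{n-2}.$$
So $A_t$ is nearly round for $t$ close to $1$. Together with Lemma 4.1, this proves Theorem 3.2 for $J_0$. ∎

### 4.2 Minimizing sequences for the torsional rigidity and the first eigenvalue

**Proposition 4.2.** *Let $q\in\{1,2\}$, let $\Omega_j$ be a minimizing sequence in a valley of $J_q$ with $|\Omega_j|=1$, and let $u_j$ be the nonnegative minimizer for $\Lambda_q(\Omega_j)$. After translations and passage to a subsequence, there is a ball $B_R$ such that $|\Omega_j\triangle B_R|\to0$ and $u_j$ converges in $H^1(\mathbb R^n)$ to the nonnegative minimizer for $\Lambda_q(B_R)$.*

*Proof.* Put $\lambda=\lim\Lambda_q(\Omega_j)>0$.

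*Step 1: the limit.* We have $1\le\max u_j\le C$ and $\Delta u_j\ge-C$. Translate a maximum point to the origin. The mean of $u_j$ over $B_r$ is then at least $1-Cr^2$. Along a subsequence:

- $u_j\to u\not\equiv0$ weakly in $H^1$ and almost everywhere;
- $1_{\Omega_j}\to\chi$ weakly-$*$ in $L^\infty$, and $\chi=1$ almost everywhere on $\{u>0\}$;
- $\nabla u_j\otimes\nabla u_j\,dx$ converges vaguely to a finite positive semidefinite matrix measure $M$, whose trace $e$ satisfies $e\ge|\nabla u|^2dx$.

Testing the equation for $u_j$ with $\xi u_j$, where $\xi$ is Lipschitz with compact support, gives
$$\int\xi\,de+\int u\nabla u\cdot\nabla\xi=\lambda\int\xi u^q,\qquad\text{that is,}\qquad e=\lambda u^q+\tfrac12\Delta(u^2).\tag{4.3}$$

Let $\Phi$ be a diffeomorphism and $m$ a positive Lipschitz function, with $\Phi-\mathrm{id}$ and $m-1$ compactly supported. We use $(mu_j)\circ\Phi^{-1}$ as a trial function on $\Phi(\Omega_j)$. Put $Q=\det(D\Phi)(D\Phi^TD\Phi)^{-1}$. The energy of the trial function, the integral of its $q$-th power, and the volume converge respectively to
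$$E=\lambda+\int(m^2Q-I):dM+\int Q(2mu\nabla u+u^2\nabla m)\cdot\nabla m,$$
$$G=1+\int(m^q\det D\Phi-1)u^q,\qquad V=1+\int(\det D\Phi-1)\chi .$$
If $\Phi$ is $C^1$-close to the identity, then $\Phi(\Omega_j)$ stays in the valley for large $j$. Therefore, for every such $m$,
$$EV^\alpha G^{-2/q}\ge\lambda,\tag{4.4}$$
with equality for $(\Phi,m)=(\mathrm{id},1)$. Differentiating along $\mathrm{id}+tX$ gives
$$\int\operatorname{div}X\,\Big(de+\lambda\big(\alpha\chi-\tfrac2qu^q\big)dx\Big)=2\int DX:dM.\tag{4.5}$$
All the measures are finite, so (4.5) extends to smooth fields with bounded gradient.

*Step 2: decay and tightness.* Let $v(R)=\int_{|x|>R}\chi$. Take a radial field $X$ that vanishes on $B_{R-1}$, with $0\le\operatorname{div}X\le1$ and $\operatorname{div}X=1$ outside $B_R$. Its gradient is bounded independently of $R$. By (4.5) and (4.3),
$$v(R)\le C\int_{|x|\ge R-1}(de+u^q\,dx)\le C\int_{|x|\ge R-2}u\le C\,v(R-2)\sup_{|x|\ge R-2}u .$$
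Since $u\in L^1$ and $\Delta u\ge-C$, the mean value inequality shows that $u\to0$ at infinity. Hence $v$ decays exponentially, and $\chi$, $u$ and $e$ have finite moments of all orders.

By cutting off, (4.3) and (4.5) now extend to test functions and fields which, with their gradients, grow polynomially. Likewise, the first- and second-order conditions implied by (4.4) extend to families $(\Phi,m)$ whose Taylor coefficients in the parameter have such growth. Indeed, we multiply $\Phi-\mathrm{id}$ and $m-1$ by a cutoff function, differentiate at parameter $0$, and let the cutoff radius tend to infinity. The formulas for such families below are understood as identities between Taylor coefficients.

We next exclude dichotomy in the sense of concentration-compactness. Taking $\xi=1$ and $X=x$ shows that
$$e(\mathbb R^n)/\lambda=\int u^q=\int\chi=:\vartheta\in(0,1].$$
For $\Phi=\exp(t)x$ and $m=\exp(2t)$, the second derivative of $\log(EV^\alpha G^{-2/q})$ at $t=0$ is
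$$\vartheta(1-\vartheta)\Big((n+2)^2+\alpha n^2-\frac2q(n+2q)^2\Big)=\vartheta(1-\vartheta)(4-2n-8q).$$
This must be nonnegative, so $\vartheta=1$. In particular, $u_j\to u$ in $L^q(\mathbb R^n)$ and in $L^2(\mathbb R^n)$.

*Step 3: averaging over Möbius maps.* Translate so that $\int x\chi=0$. For a Lipschitz function $h(r)$ that is constant for large $r$, take
$$\Phi=\Phi_a,\qquad m=w_a^{(n-2)/2}k_a,\qquad k_a=1+h(r)\,a\cdot x .$$
The function $H=w_a^{(2-n)/2}$ is harmonic in $x$, so $H^2|\nabla(f/H)|^2=|\nabla f|^2-\operatorname{div}(f^2\nabla H/H)$ for any $f$. Using this identity and (4.3), and writing $\kappa=n-q(n-2)/2$, we get
$$E=\int\big(\lambda k_a^2u^q+|\nabla k_a|^2u^2\big),\qquad G=\int w_a^{-\kappa}k_a^qu^q,\qquad V=\int w_a^{-n}\chi .$$
At $a=0$ we have $\nabla V=0$, and hence $\nabla E=\frac{2\lambda}q\nabla G$. The second-order condition for $\log(EV^\alpha G^{-2/q})$ becomes
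$$\Delta E-\frac{2\lambda}q\Delta G+\alpha\lambda\Delta V\ge\frac{2\lambda}q\Big(\frac2q-1\Big)|\nabla G|^2\ge0.\tag{4.6}$$
By (2.3),
$$\Delta E=2\lambda\int h^2r^2u^q+2\int\big((h+rh')^2+(n-1)h^2\big)u^2,$$
$$\Delta G=\int\big(2\kappa(2\kappa+2-n)+4\kappa qh+q(q-1)h^2\big)r^2u^q,\qquad \Delta V=2n(n+2)\int r^2\chi .$$
To eliminate $\chi$, apply (4.5) to $X=r^2x$. Since $(x\otimes x):M\le r^2e$, and $\int r^2de=\lambda\int r^2u^q+n\int u^2$ by (4.3), we find
$$(n+2)\alpha\lambda\int r^2\chi\le\Big(\frac{2(n+2)}q+4-n\Big)\lambda\int r^2u^q+n(4-n)\int u^2 .$$
Substitute these relations into (4.6). For $q=1$ and $h=n$, the result is
$$n^2\int u^2\ge2\lambda\int r^2u.\tag{4.7}$$
For $q=2$ and $h=n+z(r)$, the result is
$$\int Wu^2\ge0,\qquad W=(z+rz')^2+(n-1)z^2+2nrz'+2n^2z+4n^2-(12+8z)\lambda r^2.\tag{4.8}$$

*Step 4: the case $q=1$.* Testing the equation for $u_j$ with $u_j^2$ and using lower semicontinuity gives $2\int u|\nabla u|^2\le\lambda\int u^2$. By (4.7),
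$$\int u\Big|\nabla u+\frac{\lambda x}n\Big|^2=\int u|\nabla u|^2-\lambda\int u^2+\frac{\lambda^2}{n^2}\int r^2u\le0 .$$
Thus $\nabla u=-(\lambda x/n)1_{\{u>0\}}$. It follows that $u=\lambda(R^2-r^2)_+/(2n)$ for some $R$.

*Step 5: the case $q=2$ and $n\in\{2,3\}$.* Choose $R$ with $\Lambda_2(B_R)=\lambda$. Then $\lambda R^2$ equals $j_{0,1}^2>5$ for $n=2$ and $\pi^2$ for $n=3$. In both cases
$$\lambda R^2>n^2/3.\tag{4.9}$$
The regular radial solution of $\Delta\varphi+\lambda\varphi=0$ has the Bessel product expansion $\varphi=\prod_{k\ge1}(1-r^2/R_k^2)$, where $R=R_1<R_2<\cdots$. On $[0,R]$, put
$$d=R^2-r^2,\qquad \sigma=\sum_{k\ge2}\frac2{R_k^2-r^2},\qquad z=d\,\sigma,$$
and put $z=0$ for $r>R$. For $r>R$, we then have $W=4n^2-12\lambda r^2<0$ by (4.9).

On $(0,R)$, write $\mathsf D=r\,\partial_r$ and $p=-\mathsf D\varphi/\varphi$. The product expansion and the equation for $\varphi$ give the first two of the following identities, and these imply the third:
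$$pd=r^2(z+2),\qquad \mathsf Dp=\lambda r^2+p^2-(n-2)p,\qquad \mathsf Dz=pz+\lambda d-n(z+2).$$
Set $Y=z\,\mathsf Dz+z^2+2\lambda d$. Using these identities and $\mathsf D^2z=z\,\mathsf Dp+(p-n)\mathsf Dz-2\lambda r^2$, we obtain
$$W=\mathsf DY+(n-2p)Y,\qquad\text{that is,}\qquad r^{n-1}\varphi^2W=(r^n\varphi^2Y)'.$$
Letting $r\to R$ in the formula for $\mathsf Dz$ gives $\sigma(R)=n/(2R^2)$. Since $\sigma$ is increasing, $\mathsf Dz\ge-2r^2\sigma$. Therefore
$$Y\ge2d(\lambda-r^2\sigma^2)\ge2d\Big(\lambda-\frac{n^2}{4R^2}\Big)\ge0,\qquad Y(R)=0 .$$

Let $\rho(r)^2$ be the mean of $u^2$ over $\partial B_r$. Then $\rho$ is a supremum of positive combinations of rotations of $u$, so $-\Delta\rho\le\lambda\rho$. The maximum principle for $\Delta+\lambda$ holds in every ball of radius less than $R$. It shows that $\rho/\varphi$ is nondecreasing on $(0,R)$. Integration by parts now gives
$$\int_0^RW\rho^2r^{n-1}dr=-\int_0^Rr^n\varphi^2Y\,\big((\rho/\varphi)^2\big)'\,dr\le0 .$$
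Thus (4.8) forces $u=0$ outside $B_R$. Since $\int u^2=1$ and $\int|\nabla u|^2\le\lambda$, the function $u$ is the first eigenfunction of $B_R$.

*Step 6: the case $q=2$ and $n\ge4$.* Here we use the conical maps instead. Translate so that $\int u^2\omega=0$, and shift $\Omega_j$ by $o(1)$ so that $0\notin\partial\Omega_j$. Let $\nabla^T$ denote the part of the gradient orthogonal to $\omega$. The trial function $u_j\circ\Psi_a^{-1}$ gives
$$E_j=\int\big(p_a^{n-1}|\partial_ru_j|^2+p_a^{n-3}|\nabla^Tu_j|^2\big),\qquad G_j=\int p_a^{n-1}u_j^2,\qquad V_j=\int_{\Omega_j}p_a^{n-1}.$$
At $a=0$, formula (2.2) gives $\Delta G_j=\Delta V_j=0$, $\nabla G_j\to0$, and $\Delta E_j=-8(n-3)\int|\nabla^Tu_j|^2$. Hence
$$\Delta\log(E_jV_j^\alpha/G_j)\le\Delta E_j/E_j+o(1).$$
By Lemma 3.6, $\int|\nabla^Tu_j|^2\to0$. So $u$ is radial, and $M=(\omega\otimes\omega)e$ away from the origin. In particular, $u$ is continuous for $r>0$.

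Let $(r_1,r_2)$ be a component of $\{r>0:u(r)>0\}$. It is bounded, because $\int\chi=1$. Take $\Phi=\mathrm{id}+tX$, with $X$ compactly supported outside $\overline B_{r_2}$. Take $m=2$ on $B_{r_2-\delta}$ and $m=1$ outside $B_{r_2}$, with linear interpolation in between. Since $u(r_2)=0$, we have $\int u^2|\nabla m|^2\to0$ as $\delta\to0$. Put $g=\int_{B_{r_2}}u^2>0$. Then (4.3) and (4.4) give
$$\frac{(E(t)+3\lambda g)\,V(t)^\alpha}{G(t)+3g}\ge\lambda,$$
where $E,G,V$ now correspond to $m=1$. Equality holds at $t=0$, so $E'-\lambda G'+(1+3g)\alpha\lambda V'=0$ there. Comparing with (4.5), we get $V'(0)=\int\chi\operatorname{div}X=0$. Therefore $\chi$ is constant, and hence zero, outside $B_{r_2}$. This applies to every component, so there is only one.

Suppose that $r_1>0$. Apply (4.5) to $X=\xi(r)r^{1-n}\omega$, where $\xi$ increases from $0$ to $1$ within a compact subinterval of $(0,r_1)$. Both $u$ and $e$ vanish in $B_{r_1}$, so
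$$\alpha\lambda\int\chi\,\xi'r^{1-n}+2(n-1)\int r^{-n}\,de=0 .$$
This is impossible. Hence $r_1=0$.

On $(0,r_2)$ we have $\chi=1$. With $N=u^2$, equations (4.3) and (4.5) become
$$e=\lambda N+\tfrac12\Big(N''+\frac{n-1}rN'\Big),\qquad (e+\lambda N)'+\frac{2(n-1)}re=0 .$$
This is a linear system of ordinary differential equations, so $N$ and $e$ are smooth up to $r_2$. Differentiation shows that $r^{2n-2}(4eN-N'^2)$ is constant. This constant is nonnegative because $e\ge u'^2$, and nonpositive because $N(r_2)=0$. Thus $e=u'^2$, and (4.3) reduces to $\Delta u+\lambda u=0$. A point has zero capacity, so $u$ is the first eigenfunction of $B_{r_2}$, with eigenvalue $\lambda$.

*Step 7: strong convergence.* In all cases, $u$ is the minimizer for a ball $B_R$ and $\int|\nabla u|^2=\lambda$. Hence $u_j\to u$ in $H^1$. By (4.5), $\chi$ is constant outside $B_R$, so $\chi=1_{B_R}$. Since $\int\chi=1$, we conclude that $|\Omega_j\triangle B_R|\to0$. ∎

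### 4.3 Valleys for the torsional rigidity and the first eigenvalue

Let $\mathcal U$ be a valley of $J_q$. We claim that it contains a shape $\Omega\ni0$ such that $F_s\Omega\in\mathcal U$ for all $s\in(0,1]$.

Take the sequence of Proposition 4.2, rescaled so that the limiting ball is $B$. Fix $\delta>0$ with $\big((1+\delta)/(1-2\delta)\big)^{n\alpha}<c$. The continuous functions $v_j=|u-u_j|/\min_{\overline B_{1-\delta}}u$ tend to zero in $H^1$, and $v_j\ge1$ on $\overline B_{1-\delta}\setminus\Omega_j$.

By the Hardy–Littlewood maximal theorem and averaging over $B_\delta$, we can choose $z_j\in\Omega_j\cap B_\delta$ such that both the maximal function of $v_j$ at $z_j$ and $\int|x-z_j|^{2-n}|\nabla v_j|^2$ tend to zero. Move $z_j$ to the origin, and set $K_j=\overline B_{1-2\delta}\setminus\Omega_j$.

For large $j$, the mean of $v_j$ over each annulus $A_k=\{2^{-k-1}\le r\le2^{-k}\}$, $k\ge0$, is at most $1/2$. The Poincaré inequality and the extension theorem on $A_0$ give
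$$\operatorname{cap}\big(2^k(K_j\cap A_k)\big)\le C\int_{A_k}r^{2-n}|\nabla v_j|^2 .$$
The maps $y\mapsto F_s(2^{-k}y)=2^{-ks}F_s(y)$ are uniformly Lipschitz on $A_0$. By Lemma 2.2 and subadditivity,
$$\sup_s\operatorname{cap}F_s(K_j)\le C\int r^{2-n}|\nabla v_j|^2\to0 .$$
On the other hand,
$$F_s\Omega_j\supset B_{1-2\delta}\setminus F_s(K_j),\qquad |F_s\Omega_j|\le|B_{1+\delta}|+|\Omega_j\setminus B_{1+\delta}|.$$
Multiply the minimizer for $B_{1-2\delta}$ by $1-w$, where $0\le w\le1$ equals $1$ near $F_s(K_j)$ and is small in $H^1$. This trial function gives
$$\sup_sJ_q(F_s\Omega_j)\le\Big(\frac{1+\delta}{1-2\delta}\Big)^{n\alpha}+o(1),$$
which proves the claim.

Now take two valleys in the same isotopy class, and shapes $\Omega$ and $\Omega'$ in them as in the claim. Join these shapes by a path $\Omega_t$. Since the shapes are connected, we can translate along a continuous choice of interior points so that $0\in\Omega_t$ for all $t$, without changing the endpoints. Then $B_{r_-}\subset\Omega_t\subset B_{r_+}$ for fixed radii $r_\pm$, and
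$$J_q(F_s\Omega_t)\le(r_+/r_-)^{sn\alpha}<c$$
for small $s$. So the two valleys coincide. The same bound shows that every class contains a shape with $J_q<c$. This completes the proof of Theorem 3.2. ∎

## 5 Monotone deformations

In this section we deduce Theorem 3.3. Theorem 3.2 supplies a path that stays below its initial level. We then make each shape on it worse by exactly the amount needed for monotonicity. Rescaling at the end restores the volume.

We may assume that $\Omega'$ is not a ball. Indeed, along the ellipsoids $\operatorname{diag}(\exp t,\exp(-t),1,\dots,1)B$, the functional is real analytic in $t$ and exceeds $1$ for $t\ne0$. It is therefore strictly increasing for small $t\ge0$, and it suffices to reach one of these ellipsoids.

Put $c=J(\Omega)$. By Lemma 2.1, Theorem 3.2 and isotopy extension, there is a smooth family of diffeomorphisms $f_t$, defined for $t$ in a neighborhood of $[0,1]$ and equal to the identity outside a fixed compact set, such that $f_0=\mathrm{id}$, $f_1\Omega=\Omega'$, and $\ell(t)=J(f_t\Omega)$ satisfies
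$$\ell'(0)<0,\qquad \ell'(1)<0,\qquad \ell<c\ \text{ on }(0,1].$$
Define
$$g(t)=(1-t)c+t\max_{[t,1]}\ell .$$
This function is continuous and strictly decreasing. It equals $\ell$ at $0$ and $1$, and exceeds $\ell$ in between. We construct a path on which $J=g$.

### 5.1 The perimeter

The shear $S_v(x)=x+vx_1e_n$ preserves volume, and for every shape $A$,
$$P(S_vA)=\int_{\partial A}|\nu-v\nu_ne_1| .$$
This function of $v$ is strictly convex and tends to infinity as $|v|\to\infty$. Its minimum is at $v=0$ if $\int_{\partial A}\nu\otimes\nu$ is diagonal.

Choose a continuous family of rotations $O_t$ such that this matrix is diagonal for $A=O_tf_t\Omega$ at $t=0$ and $t=1$. Let $v(t)$ be the largest solution of $J_0(S_vO_tf_t\Omega)=g(t)$. It is continuous and vanishes at both endpoints. The required path is $O_t^{-1}S_{v(t)}O_tf_t\Omega$.

### 5.2 The torsional rigidity and the first eigenvalue

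Place a highest point of $\overline\Omega$ at the origin. There is a smooth compactly supported function $\gamma$ on $\mathbb R^{n-1}$ such that $\Omega\subset\{x_n<\gamma(x')\}$, with equality near the origin. Fix a smooth bump function $\psi\ge0$ with integral $1$. For $v\ge0$ and small $\varepsilon$, let $\Omega_{\varepsilon,v}$ be obtained from $\Omega$ by raising its boundary near the origin to the graph of
$$\gamma(x')+v\,\varepsilon^{1-n}\psi(x'/\varepsilon).$$
This adds a thin tentacle of volume $v$. Set
$$L_\varepsilon(t,v)=J_q(f_t\Omega_{\varepsilon,v}),\qquad L(t,v)=\ell(t)\big(1+v/|f_t\Omega|\big)^\alpha .$$

As $\varepsilon\to0$, the minimizer for $f_t\Omega_{\varepsilon,v}$ converges in $H^1(\mathbb R^n)$ to that for $f_t\Omega$, locally uniformly in $(t,v)$. To see this, note that the part of the tentacle in a fixed compact set has vanishing volume. On the remaining part, the Poincaré inequality on cross-sections bounds the $L^2$ norm of the minimizer by $C\varepsilon$. Every weak limit therefore lies in $H^1_0(f_t\Omega)$ and has unit $L^q$ norm. Since $\Lambda_q(f_t\Omega_{\varepsilon,v})\le\Lambda_q(f_t\Omega)$, the convergence is strong.

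The derivative $\partial_t$ is generated by a smooth compactly supported field. The derivative $v\partial_v$ is generated by the image under $f_t$ of the Lipschitz field $(x_n-\gamma(x'))_+e_n$, which vanishes on $\Omega$. By (2.1), locally uniformly,
$$L_\varepsilon\to L,\qquad \partial_tL_\varepsilon\to\partial_tL,\qquad v\partial_vL_\varepsilon\to v\partial_vL .$$

Let $v(t)$ solve $L(t,v(t))=g(t)$. It is continuous, positive on $(0,1)$, and zero at the endpoints. Choose a smooth function $\zeta\ge0$, supported where $\ell'<0$, with $\zeta(0)=\zeta(1)=1$ and with support so close to $\{0,1\}$ that $\partial_tL(t,v(t))<0$ on it. The vector field $\Xi=-\zeta(t)\partial_t+v\partial_v$ then satisfies $\Xi L>0$ along the curve $(t,v(t))$.

Fix a small $\tau_0>0$ and then a small $\varepsilon$. Along the flow line of $\Xi$ through $(t,v(t))$, for flow times in $[-\tau_0,\tau_0]$, the function $L_\varepsilon$ is strictly increasing and takes the value $g(t)$ exactly once. The corresponding point depends continuously on $t$. At $t=0$ and $t=1$ it is $(t,0)$, because $L_\varepsilon(t,0)=\ell(t)$. The associated shapes form a path from $\Omega$ to $\Omega'$ on which $J_q=g$. This proves Theorem 3.3. ∎

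## 6 Conclusions

We have shown that the perimeter, the reciprocal torsional rigidity and the first Dirichlet eigenvalue, each normalized by volume, have a single valley in every isotopy class of smooth connected shapes, in all dimensions $n\ge2$. The isotopy class is the only obstruction to deforming one such shape monotonically into a better one.

The planar functional plotted in [24] is $1/(4\pi J_0^2)$. The single hill seen there thus agrees with a property of the full space of smooth Jordan curves. More generally, under any projection that is continuous along paths, the image of a strict sublevel set within an isotopy class is connected.

Several questions remain open here. Our results concern only path components, and we do not know the higher homotopy groups of the valleys. We treat one functional at a time, so we do not settle the question in [6] of making the eigenvalue and the torsional rigidity monotone simultaneously, nor do we treat nonsmooth domains. Finally, the proof uses compactness and gives no bound on the length of the deformation, for example in the Wasserstein distance between boundary measures.
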